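# ROOT-N ESTIMATION BEYOND LOGIT USING HISTORICAL CHOICES: HOW MUCH HISTORY IS NEEDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Past choices reveal part of a latent consideration set. Guevara (2026) showed that a Logit model curtailed to the alternatives an individual has chosen is consistent if choice probabilities do not change over time and both the sample size $N$ and the number of past choices $R$ diverge. This article removes the Logit and homogeneity assumptions and determines how large $R$ must be. The models covered include Nested and Cross-Nested Logit, Logit Mixtures and Random Regret Minimization, with bounded attributes that may change at every instance. If consideration sets have size of order $K$, a root-$N$ consistent and asymptotically normal estimator exists once $R$ exceeds a constant multiple of $\min\{K,\sqrt{K\ln(NK)}\}$. A fixed $R$ therefore suffices for sets of bounded size, and for large sets most considered alternatives need never be chosen. When $R$ grows faster than this threshold, the estimator is asymptotically equivalent to maximum likelihood for the last choice with the true set known. The order of the threshold cannot be improved for this class when $K$ grows at most polynomially in $N$. The curtailed Logit, in contrast, is shown to be inconsistent at every fixed $R$ and to need a history of order $K\ln N$ for root-$N$ estimation.

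## 1. INTRODUCTION

A choice probability depends on the alternatives that were considered, and these are seldom recorded. Repeated choices help, because every chosen alternative must have been considered. The question is how many repetitions are needed to estimate preferences without modeling how the consideration set is formed.

A first approach treats the data as a mixture over latent sets (Manski, 1977). Aguiar and Kashaev (2025) identify this mixture nonparametrically from panel data. Their sufficient conditions are either that few sets occur in the population or that at least $2|\Omega|+1$ choices are observed, where $\Omega$ is the universal set.

A second approach conditions the latent set away. Building on McFadden (1978) and Chamberlain (1980), Crawford et al. (2021, with the 2022 correction) obtain conditional likelihoods for the Logit that are valid in panels of fixed length with varying attributes. This handles the Logit case, but the cancellation rests on the independence of irrelevant alternatives.

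A third approach uses the historical choices as the consideration set. Guevara (2026, Proposition 1) justifies it for a Logit with constant choice probabilities as $N,R\to\infty$. That paper leaves open three cases: fixed $R$, varying probabilities, and non-Logit models. For the last, it points to the expansion factors used in sampling of alternatives (Guevara and Ben-Akiva, 2013a,b; Guevara et al., 2016). It also identifies the obstacle: with historical choices, those factors depend on the probabilities that are being estimated.

This article resolves that circularity and addresses all three cases. Proposition 1 gives an estimator for non-Logit models with varying attributes and unrestricted set formation. The history it requires does not depend on $|\Omega|$ and can be much shorter than the size of the consideration set. Proposition 2 answers the fixed-$R$ question for the curtailed Logit in the negative. Proposition 3 shows that the history required in Proposition 1 has the right order.

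Several ideas are borrowed. Estimating a sum over $K$ items from about $\sqrt K$ weighted draws is a capture–recapture argument (see Beretta and Tětek, 2021), and Eden et al. (2022) use collisions to reduce the bias caused by imprecise sampling probabilities. Bias corrections indexed by rooted trees, with independent data at each vertex, appear in Bonhomme et al. (2026). Exact removal of latent heterogeneity by operator inversion is in the spirit of Bonhomme (2012). The lower bound uses moment matching, as in Wu and Yang (2019).

## 2. ESTABLISHING ROOT-N CONSISTENCY WITH SHORT HISTORIES

### 2.1 Problem Set-up and Notation

Consider $N$ independent and identically distributed individuals, whose index is usually omitted. Each makes choices $y_1,\dots,y_{R+1}$ from a latent set $C\subseteq\Omega$, where $\Omega$ is finite. At instance $r$, alternative $j$ has attributes $x_{jr}$ in a compact set $\mathcal X\subset\mathbb R^d$. The joint distribution of $C$ and the attribute array $x$ is unknown. The historical set is $D=\{y_1,\dots,y_{R+1}\}$.

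Choice probabilities depend on the consideration set through an aggregate of its attributes. Let $\varphi$ map $\mathcal X$ into a real separable Hilbert space $\mathbb H$, and define

$$S_r=S_r(C)=\frac1K\sum_{j\in C}\varphi(x_{jr}),\tag{1}$$

$$P_\theta(y_r=j\mid x,C)=\frac1K\exp v(x_{jr},S_r,\theta),\qquad j\in C.\tag{2}$$

The functions $\varphi$ and $v$ are known, as is the number $K\ge1$, which gives the order of magnitude of $|C|$. The modeled choice is that of instance $R+1$, and $x_*=x_{y_{R+1},R+1}$ denotes its attributes.

**(A1) Exogeneity.** Given $(x,C)$, the choices are independent and follow Eq. (2) with $\theta=\theta^*$.

**(A2) Regularity.** There are compact convex sets $\mathcal S\subset\mathbb H$ and $\Theta\subset\mathbb R^p$, and constants $B,\delta>0$, with the following properties.

- The map $\varphi$ is bounded by $B$ and is $B$-Lipschitz.
- The function $v(x,\sigma,\theta)$ is real for $(\sigma,\theta)\in\mathcal S\times\Theta$. It extends holomorphically to complex $\sigma$ and $\theta$ within $3\delta$ of $\mathcal S$ and $\Theta$, where it is bounded by $B$ and is $B$-Lipschitz in $x$.
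- Call a set *admissible* if all its aggregates $S_r$ lie in $\mathcal S$. The true set is admissible, and Eq. (2) sums to one over every admissible set for all $\theta\in\Theta$.

**(A3) Identification when $C$ is known.** For some $\kappa>0$, the ball of radius $\kappa$ about $\theta^*$ lies in $\Theta$, and
$$E[v(x_*,S_{R+1},\theta^*)-v(x_*,S_{R+1},\theta)]\ge\kappa|\theta-\theta^*|^2\qquad\text{for all }\theta\in\Theta.$$

Assumption (A2) implies $e^{-B}K\le|C|\le e^BK$. Appendix D verifies it for the Logit, Nested and Cross-Nested Logit, Logit Mixtures and Random Regret Minimization (RRM). When set sizes are bounded, one may take $K=1$.

The model and the constants in (A2)–(A3) are fixed, while $K$, $R$, $\Omega$, $\theta^*$ and the distribution of $(x,C)$ may change with $N$. The notation $\lesssim$ and $O(\cdot)$ hides only constants that depend on these fixed objects. So do $c$ (small) and $c'$ (large), whose values may change from line to line.

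Let $\hat\theta_{\rm true}$ be the infeasible maximum likelihood estimator for instance $R+1$ when $C$ is observed. Define the threshold

$$R_*=\min\left\{K,\ \sqrt{K\ln(NK)}\right\}.\tag{3}$$

***Proposition 1: Estimation from Historical Choices without Logit or Homogeneity***

*Assume (A1)–(A3) and let $N\to\infty$. The estimators $\tilde\theta$ and $\hat\theta$ of Section 2.2 use only the choices and the attributes of the alternatives in $D$. They satisfy the following.*

*(a) If $R\to\infty$ and $R^2/(K\ln R)\to\infty$, then $\tilde\theta$ is consistent.*

*(b) There is a constant $A$ such that, if $R\ge AR_*$, then*
$$\sqrt N\,\Sigma_N^{-1/2}(\hat\theta-\theta^*)\xrightarrow{d}\mathrm{Normal}(0,I_p).$$
*The eigenvalues of $\Sigma_N$ are bounded away from zero and infinity, and the sandwich estimator is consistent for $\Sigma_N$.*

*(c) If $R/R_*\to\infty$, then $\sqrt N(\hat\theta-\hat\theta_{\rm true})\xrightarrow{p}0$.*

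For sets of bounded size, (b) holds at a fixed $R$, and (c) holds however slowly $R$ diverges. If $K$ is much larger than $\ln N$, both can hold with $R/K\to0$, so that $D$ is a vanishing fraction of $C$.

### 2.2 From Historical Choices to Expansion Factors

Let $\omega_j$ be fixed expansion factors that vanish outside $C$, and put
$$\hat S_s=K^{-1}\sum_j\omega_j\varphi(x_{js}),\qquad z_s=S_s-\hat S_s.$$
For any two instances $r$ and $s$, Eq. (2) gives

$$z_s=E_\theta\left[(1-\omega_{y_r})\,\varphi(x_{y_rs})\,e^{-v(x_{y_rr},\,\hat S_r+z_r,\,\theta)}\right].\tag{4}$$

The error $z$ appears on both sides, which is the circularity described above. However, if $\omega$ approximates the indicator $1_C$ in a weak sense, the right-hand side is almost insensitive to $z_r$. Substituting Eq. (4) into itself then reduces the bias geometrically. The information about $\omega$ comes from repeated choices, whose number is of order $R^2/K$ when $R\le K$.

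Set $h=\ln R$ for part (a), and $h=\ln R+\min\{K,\ln N\}$ for parts (b) and (c). Define

$$L=\frac{R^2}{R+K},\quad \eta=\Big(\frac hL\Big)^{\frac1{2d+8}},\quad m=\Big\lfloor\frac R5\Big\rfloor,\quad M=\frac{1+K/m}{\eta},\quad \ell=\Big\lceil\frac h\eta\Big\rceil,\quad b=\Big\lfloor\frac m\ell\Big\rfloor.$$

The lemmas below assume that $\eta$ is smaller than a suitable constant. Divide the first $5m$ instances into consecutive groups $\mathcal G_0,\dots,\mathcal G_4$ of size $m$.

**Step 1: Expansion factors.** Let $\mathcal L$ be the class of 1-Lipschitz functions $\mathcal X^2\to[-1,1]$. For signed weights $w$, define

$$\|w\|_*=\max_{r,s\le R+1}\ \sup_{f\in\mathcal L}\ \frac1K\Big|\sum_jw_jf(x_{jr},x_{js})\Big|.$$

Call the first $m_0=\lceil\eta^4L\rceil$ instances of $\mathcal G_1$ the *seeds*. A *candidate* $\gamma$ consists of a point $\theta$ in a minimal $\eta$-net of $\Theta$ and, for each seed $r$, a multiple $a_r$ of $\eta$ in $[0,e^B]$. With $\Pi$ the projection onto $\mathcal S$, define

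$$\sigma_s^\gamma=\Pi\Big(\frac1{m_0}\sum_{\text{seeds }r}a_r\varphi(x_{y_rs})\Big),\qquad q_s^\gamma(j)=e^{v(x_{js},\sigma_s^\gamma,\theta)},$$

$$\tilde\omega_j^\gamma=\frac Km\sum_{r\in\mathcal G_2}\frac{1\{y_r=j\}}{q_r^\gamma(j)},\qquad\omega_j^\gamma=\min\{\tilde\omega_j^\gamma,M\}.$$

Let $\mathcal F$ consist of the functions $j\mapsto f(x_{jr},x_{js})$, with $r,s\le R+1$ and $f$ in a minimal uniform $\eta$-net of $\mathcal L$. For candidates $\gamma,\gamma'$ and $f\in\mathcal F$, put

$$\hat Q(\gamma,\gamma',f)=\frac1m\sum_{r\in\mathcal G_3}\frac{(1-\omega^\gamma_{y_r})f(y_r)}{q_r^{\gamma'}(y_r)}.$$

Take $\omega=\omega^{\hat\gamma}$, where $\hat\gamma$ minimizes $\max_{\gamma',f}|\hat Q(\gamma,\gamma',f)|$. These factors always vanish outside $D$ and satisfy $0\le\omega_j\le M$ and $K^{-1}\sum_j\omega_j\le e^B$.

***Lemma 1.*** *Fix $x$, an admissible $C$ and $\theta_0\in\Theta$. Under $P_{\theta_0}$, the event $\mathcal E=\{\|1_C-\omega\|_*\le c'\eta\}$ has probability at least $1-e^{-h/\eta^2}$.*

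The first estimator is

$$\tilde\theta\in\arg\max_{\theta\in\Theta}\ \sum_{n=1}^Nv(x_{*n},\Pi\hat S_{n,R+1},\theta).\tag{5}$$

**Step 2: Bias reduction.** Suppose the target is a product
$$F(S)=\prod_{i=1}^af_i(S_{s_i}),$$
where each $f_i$ is holomorphic and bounded by one within $3\delta$ of $\mathcal S$. Constant multiples and vectors of such targets are handled linearly and by coordinates. An estimate $T_\theta F$ is built as follows.

If some $\hat S_s$ is farther than $\delta$ from $\mathcal S$, set $T_\theta F=0$. Otherwise, expand in symmetric multilinear forms:

$$f_i(\hat S_{s_i}+\zeta)=\sum_{l\ge0}f_{i,l}[\zeta,\dots,\zeta],\qquad e^{-v(x,\hat S_r+\zeta,\theta)}=\sum_{l\ge0}A_{r,l}(x)[\zeta,\dots,\zeta].$$

For arrays $z^1,\dots,z^l$ indexed by instances, let $F_l[z^1,\dots,z^l]$ be the sum, over $l_1+\dots+l_a=l$, of the products of the forms $f_{i,l_i}$. Here $f_{i,l_i}$ receives the $s_i$-components of the next $l_i$ arrays.

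Take $\ell$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_\ell$ of size $b$ in $\mathcal G_4$, and define

$$\big(\Phi_{i,l}[z^1,\dots,z^l]\big)_s=\frac1b\sum_{r\in\mathcal B_i}(1-\omega_{y_r})\,\varphi(x_{y_rs})\,A_{r,l}(x_{y_rr})[z^1_r,\dots,z^l_r].\tag{6}$$

Consider a rooted tree $\tau$ in which the children of each vertex are ordered. Number its vertices $0,1,\dots,|\tau|$ in depth-first order, starting at the root. Working up from the leaves, assign a value to each vertex. A vertex $i\ge1$ with $l$ children applies $\Phi_{i,l}$ to the values of its children, and the root applies $F_l$. Define $T_\theta F$ as the sum of the root values over all trees with $|\tau|\le\ell$.

For complex $\theta$, let $E_\theta$ denote summation against the weights in Eq. (2). These weights still sum to one, by analytic continuation.

***Lemma 2.*** *Fix $x$, an admissible $C$ and $\theta_0\in\Theta$, and let $\|\cdot\|_4$ be the $L^4$ norm under $P_{\theta_0}$. For every complex $\theta$ within $\delta$ of $\Theta$,*
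$$\|T_\theta F-F(S)\|_4\lesssim2^a\eta.$$
*If $|\theta-\theta_0|\le1/R$, then also*
$$|E_\theta T_\theta F-F(S)|\lesssim2^ae^{-\ell}.$$

Hold $x_*$ fixed and apply this construction to the score $g(\theta)=\nabla_\theta v(x_*,S_{R+1},\theta)$. If $K\ge\ln N$, set $\hat g(\theta)=T_\theta g$.

**Step 3: Exact correction for small sets.** If $K<\ln N$, the remaining bias is removed exactly. Let $H$ be a function on admissible sets, extended by zero to all other sets. Its Möbius transform is
$$H^\flat(J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}H(J').$$
Since $K\le h\le\eta R$, the first $\lfloor e^BK\rfloor$ instances lie in $\mathcal G_0$. Define

$$U_\theta H=\sum_{a=1}^{\lfloor e^BK\rfloor}\frac{K^a}{a!}\,1\{y_1,\dots,y_a\text{ distinct}\}\,H^\flat(\{y_1,\dots,y_a\})\;T_\theta\Big[\prod_{r\le a}e^{-v(x_{y_rr},S_r,\theta)}\Big].\tag{7}$$

For each admissible set $C$, the model determines
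$$(\Lambda_\theta H)(C)=E_\theta[U_\theta H\mid x,C],\qquad \mathrm{bias}_\theta(C)=E_\theta[T_\theta g-g(\theta)\mid x,C].$$
Set

$$\hat g(\theta)=T_\theta g-U_\theta\big(\Lambda_\theta^{-1}\mathrm{bias}_\theta\big).\tag{8}$$

The inverse exists, as shown in Appendix C. Since $(\Lambda_\theta H)(C)$ involves only subsets of $C$, the operator is triangular. Evaluating Eq. (8) therefore involves only subsets of $D$.

***Lemma 3.*** *In both cases, $|E\hat g(\theta^*)|\lesssim1/N$, and*
$$\Big\|\sup_{\theta\in\Theta}\ \max_{k=0,1,2}\big|\nabla_\theta^k(\hat g-g)(\theta)\big|\Big\|_4\lesssim\eta.$$

Finally, let $\bar g(\theta)=N^{-1}\sum_n\hat g_n(\theta)$. The estimator $\hat\theta$ is a root of $\bar g$ in $\Theta$ nearest to $\tilde\theta$, or $\tilde\theta$ itself if there is no root. The three lemmas are proved in the Appendix.

### 2.3 Proof of Proposition 1

*The size of $\eta$.* In part (a), $h/L=(\ln R)/R+K(\ln R)/R^2\to0$.

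Now suppose $R\ge AR_*$ with $A,N\ge3$, so that $R\ge A$. If $R\ge K$, then $L\ge R/2$ and $\min\{K,\ln N\}\le R_*$, which gives $h/L\le2(1+\ln A)/A$. If $R<K$, then $R_*^2=K\ln(NK)$, $L\ge R^2/(2K)$ and $h\le\ln(NK)$, which gives $h/L\le2/A^2$. Thus $\eta$ can be made as small as required by the choice of $A$ in (b), and $\eta\to0$ in (c).

*Part (a).* Pairing $z_s$ with unit vectors shows that $\|z_s\|\lesssim\|1_C-\omega\|_*$. The projection $\Pi$ is a contraction onto a bounded set, so Lemma 1 gives $E\|\Pi\hat S_{R+1}-S_{R+1}\|\lesssim\eta$.

By Cauchy's estimates, $v$ is Lipschitz on $\mathcal S\times\Theta$. The average criterion in Eq. (5) is therefore uniformly within $O(\eta)+o_p(1)$ of its counterpart with the true aggregates. That counterpart obeys a uniform law of large numbers, being bounded and Lipschitz in $\theta$. Assumption (A3) then gives

$$|\tilde\theta-\theta^*|^2\le c'\eta+o_p(1),\tag{9}$$

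which proves (a). Eq. (9) also holds with the value of $h$ used in (b) and (c).

*Part (b).* Let $\mathcal I=E[g(\theta^*)g(\theta^*)']=-E\nabla g(\theta^*)$. By (A3), $\mathcal I\succeq2\kappa I_p$. Choose a constant $t_0\le\kappa$ such that $\|E\nabla g(\theta)+\mathcal I\|\le\kappa/4$ on the ball $\mathbb B$ of radius $t_0$ about $\theta^*$.

For $\eta$ small, Lemma 3 and the uniform law of large numbers give $\sup_{\mathbb B}\|\nabla\bar g+\mathcal I\|\le\kappa$ with probability tending to one. The map $\theta\mapsto\theta+\mathcal I^{-1}\bar g(\theta)$ then has Lipschitz constant at most $1/2$ on $\mathbb B$. It moves $\theta^*$ by $O_p(N^{-1/2})$, again by Lemma 3.

Hence, with probability tending to one, $\bar g$ has exactly one root in $\mathbb B$, and this root is within $O_p(N^{-1/2})$ of $\theta^*$. For $\eta$ small, Eq. (9) places $\tilde\theta$ within $t_0/4$ of $\theta^*$ with probability tending to one. The root is therefore $\hat\theta$.

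Put $\mathcal J=-E\nabla\hat g(\theta^*)$ and $\mathcal W=\operatorname{Var}\hat g(\theta^*)$. Both equal $\mathcal I+O(\eta)$. A Taylor expansion, using the bounds on the second derivative and on the mean in Lemma 3, yields

$$\sqrt N(\hat\theta-\theta^*)=\mathcal J^{-1}N^{-1/2}\sum_n\big(\hat g_n(\theta^*)-E\hat g(\theta^*)\big)+o_p(1).\tag{10}$$

The summands have bounded fourth moments, so Lyapunov's theorem gives normality with $\Sigma_N=\mathcal J^{-1}\mathcal W(\mathcal J^{-1})'$. The same moment bounds show that $-\nabla\bar g(\hat\theta)$ and $N^{-1}\sum_n\hat g_n(\hat\theta)\hat g_n(\hat\theta)'$ are consistent for $\mathcal J$ and $\mathcal W$. These are the components of the sandwich estimator.

*Part (c).* The variance of $\hat g(\theta^*)-g(\theta^*)$ is $O(\eta^2)$, and $\eta\to0$. Eq. (10) therefore reduces to $\mathcal I^{-1}N^{-1/2}\sum_ng_n(\theta^*)+o_p(1)$. The preceding argument with $g$ in place of $\hat g$ gives the same expansion for $\sqrt N(\hat\theta_{\rm true}-\theta^*)$. ∎

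## 3. HOW MUCH HISTORY IS NEEDED

### 3.1 The Curtailed Logit

Return to the setting of Guevara (2026): a Logit with utilities $V_j=\beta'x_j$ that are constant across instances. Let $\check\beta$ maximize over $\Theta$ the likelihood formed from $e^{V_{y_{R+1}}}/\sum_{j\in D}e^{V_j}$.

***Proposition 2: Bias of the Curtailed Logit***

*Under (A1)–(A3), for every $R\ge1$,*
$$|\check\beta-\beta^*|\ge c\,|\beta^*|\,e^{-c'R/K}-O_p(N^{-1/2}).$$
*Thus, for a fixed $\beta^*\ne0$, the estimator is inconsistent at every fixed $R$, and root-$N$ consistency requires $R\gtrsim K\ln N$.*

*Proof.* Condition on $(x,C)$. Write $P_j$ for the true probabilities, $P(J)=\sum_{j\in J}P_j$, and $D_0=\{y_1,\dots,y_R\}$. Let $\psi$ be the curtailed score at $\beta^*$.

Given $D_0$, the outcomes $y_{R+1}\in D_0$ contribute zero to $E\psi$. If $y_{R+1}=i\notin D_0$, then
$$-\beta^{*\prime}\psi=\sum_{j\in D_0}\frac{P_j(V_j-V_i)}{P(D_0\cup\{i\})}.$$
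Pairing the terms $(i,j)$ and $(j,i)$ gives

$$-E[\beta^{*\prime}\psi\mid x,C]=\sum_{V_j>V_i}P_iP_j(V_j-V_i)\sum_{J\subseteq C\setminus\{i,j\}}\frac{\Pr(D_0=J\cup\{j\})-\Pr(D_0=J\cup\{i\})}{P(J\cup\{i,j\})}.$$

Each numerator is nonnegative, because replacing $i$ by $j$ makes a sequence more likely. A numerator vanishes unless $|J|<R$, in which case its denominator is $O(R/K)$. The numerators sum to
$$(1-P_i)^R-(1-P_j)^R\ge R(P_j-P_i)(1-P_j)^{R-1}.$$

Now $P_j-P_i\ge P_i(V_j-V_i)\gtrsim(V_j-V_i)/K$. Moreover, $P_j\le e^B/K$ and $P_j\le1/(1+e^{-2B})$, so $(1-P_j)^{R-1}\ge e^{-c'R/K}$. Averaging over $(x,C)$,

$$-E[\beta^{*\prime}\psi]\gtrsim e^{-c'R/K}\,E\sum_{V_j>V_i}P_iP_j(V_j-V_i)^2=e^{-c'R/K}\,\beta^{*\prime}\mathcal I\beta^*\ge2\kappa e^{-c'R/K}|\beta^*|^2.$$

The curtailed log-likelihood has bounded score and Hessian, so the claim follows from the first-order condition. If the maximizer is on the boundary of $\Theta$, it is at distance at least $\kappa$ from $\beta^*$. ∎

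This agrees with the attenuation in Table 3 of Guevara (2026), where a coefficient of 0.5 has mean estimate 0.185 at $R=5$. It also shows that the normality statement in that paper needs a condition on the growth of $R$. Proposition 2 concerns the coefficient vector, and ratios of coefficients may be less affected.

### 3.2 A Lower Bound for All Estimators

***Proposition 3: Sharpness of the Threshold***

*There is a Cross-Nested Logit model with a scalar nest parameter $\lambda$ such that, for integers $K\ge2(R+1)$, the following hold over processes satisfying (A1)–(A3) with common constants.*

*(a) Two processes whose values of $\lambda$ differ by $e^{-c'(R+1)}$ generate the same distribution of the data.*

*(b) If $R^2/(K\ln N)\to0$, then for every $a>0$ and every estimator $\hat\lambda$,*
$$\liminf_{N\to\infty}\ \sup\ \Pr(|\hat\lambda-\lambda^*|>N^{-a})\ge1/2,$$
*where the supremum is over those processes.*

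If $\ln K=O(\ln N)$ and $R/R_*\to0$, the conditions of (b) hold. Below the threshold, then, no polynomial rate of convergence is attainable. Part (a) also rules out an analogue of the conditional Logit that works at one fixed $R$ for all set sizes.

*Proof. The model.* There are $2K$ alternatives of each of two types, $t=0,1$. All utilities are zero in the first $R$ instances, and $V_j$ equals the type of $j$ at instance $R+1$. Every alternative belongs to two nests, with parameters $\lambda$ and 1:

$$K\,P(j)=\frac{e^{V_j/\lambda}W_1^{\lambda-1}+e^{V_j}}{W_1^\lambda+W_2},\qquad W_1=\frac1K\sum_{i\in C}e^{V_i/\lambda},\qquad W_2=\frac1K\sum_{i\in C}e^{V_i}.$$

To form $C$, draw an integer $k\in[K,2K]$ from a distribution $\pi$, and then draw $k$ alternatives of each type uniformly. Put $u=K/k\in[1/2,1]$. The historical choices are uniform on $C$. The last choice is uniform within its type, and has type $t$ with probability proportional to

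$$f_{\lambda,t}(u)=e^{t/\lambda}(1+e^{1/\lambda})^{\lambda-1}u^{1-\lambda}+e^t.$$

Assumption (A2) holds by Appendix D. To check (A3), let $G$ be the logistic distribution function and $w=W_1^\lambda/(W_1^\lambda+W_2)$. Type 1 has probability $G(1)+w\,[G(1/\lambda)-G(1)]$.

The derivative of $\ln\{w/(1-w)\}$ in $\lambda$ is the entropy of a Bernoulli variable with mean $G(1/\lambda)$, minus $\ln u$. Hence the derivative of $\ln w$ is at most $2\ln2<1.4$. At $\lambda=1/2$, the derivative of $\ln[G(1/\lambda)-G(1)]$ is below $-2.8$. The probability of type 1 thus has a derivative bounded away from zero, uniformly in $u$, on a small interval $\Theta$ about $1/2$. Pinsker's inequality gives (A3).

*Two processes with matching moments.* Fix an integer $1\le\nu\le R+1$. For $0\le i<2\nu$, let $k_i=K+i\lfloor K/(2\nu)\rfloor$ and $u_i=K/k_i$. Put $\lambda_0=1/2$ and $\lambda_1=1/2+\Delta$. Consider the following equations in $\xi$:

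$$\sum_i(1+\xi_i)\,u_i^j\,f_{\lambda_0,t}(u_i)=\sum_iu_i^j\,f_{\lambda_1,t}(u_i),\qquad0\le j<\nu,\quad t=0,1.\tag{11}$$

The pair $(f_{\lambda_0,0},f_{\lambda_0,1})$ is a fixed invertible linear transformation of $(1,\sqrt u)$. Eq. (11) is therefore a Vandermonde system that prescribes $\sum_i\xi_i(\sqrt{u_i})^l$, for $0\le l<2\nu$, to be numbers of size $O(\nu\Delta)$.

The nodes lie in $[0,1]$ and satisfy $|\sqrt{u_i}-\sqrt{u_{i'}}|\ge c|i-i'|/\nu$. The absolute coefficients of the $i$th Lagrange polynomial thus sum to at most
$$\frac{(2\nu/c)^{2\nu-1}}{i!\,(2\nu-1-i)!}\le e^{O(\nu)}.$$
It follows that $|\xi_i|\le1/2$ when $\Delta=e^{-c'\nu}$ with $c'$ large. Define

$$\pi_0(k_i)\propto(1+\xi_i)\sum_tf_{\lambda_0,t}(u_i),\qquad\pi_1(k_i)\propto\sum_tf_{\lambda_1,t}(u_i).$$

The equations with $j=0$ show that the two normalizing constants agree. The processes $(\lambda_0,\pi_0)$ and $(\lambda_1,\pi_1)$ therefore have the same moments $E[u^j1\{\text{last type}=t\}]$ for all $j<\nu$.

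*Distance between the processes.* The historical types are fair coin tosses, independent of $k$ and of the last type. Condition on $k$ and on all types, and reveal the chosen alternatives in order. Suppose $s$ distinct alternatives of the current type have appeared. Each of them has probability $u/K$, and each of the others has probability $(1-su/K)/(2K-s)$.

The conditional probability of a sequence is thus a polynomial in $u$ of degree at most $R$, free of $\lambda$ and $\pi$. Summed over sequences, the absolute coefficients of $u^j$ are at most the coefficient of $u^j$ in $\prod_{r=1}^R(1+2ru/K)$. This is at most $\mu^j/j!$, where $\mu=R(R+1)/K$.

The terms with $j<\nu$ have equal expectations under the two processes. The total variation distance for one individual is consequently zero if $\nu=R+1$, which proves (a). If $\nu\ge\mu$, it is at most
$$\sum_{j\ge\nu}\frac{\mu^j}{j!}\le\Big(\frac{e\mu}{\nu}\Big)^\nu.$$

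For (b), take $\nu=\min\{R+1,\lceil a\ln N/(2c')\rceil\}$. Since $\mu=o(\ln N)$, the distance for one individual is $o(1/N)$, and the distance for the whole sample tends to zero. Yet $\Delta>2N^{-a}$ for large $N$. The probabilities of an error above $N^{-a}$ under the two processes therefore sum to at least $1-o(1)$. ∎

Table 1 compares the results.

**Table 1. Length of History by Method**

| Method | Models | History |
|---|---|---|
| Curtailed likelihood (Guevara, 2026) | Logit, constant attributes | $R\gtrsim K\ln N$ necessary for root-$N$ estimation |
| Conditioning (Crawford et al., 2021, 2022) | Logit, varying attributes | Fixed $R$ |
| Finite mixture (Aguiar and Kashaev, 2025) | Nonparametric | $R\ge2\lvert\Omega\rvert$ sufficient for identification with unrestricted sets |
| Proposition 1 | Class (A2), varying attributes | $R\ge AR_*$ sufficient for root-$N$ estimation; sharp order if $\ln K=O(\ln N)$ |

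## 4. CONCLUSION

Historical choices support root-$N$ estimation without the Logit form, without homogeneous probabilities, and without recovering the consideration set. For large sets, what matters is how often an alternative is chosen again. About $\ln N$ repeats per individual suffice, and these occur within about $\sqrt{K\ln N}$ instances.

The result has limits. Attributes must be bounded and exogenous. Consideration sets must be stable over time and of comparable size across individuals. Random coefficients that persist across instances are not covered. The efficiency benchmark is the likelihood of one choice with the true set known, so pooling instances may gain further precision.

The lower bound applies to the class as a whole and uses varying attributes. Particular models can do better, as the conditional Logit does.

Finally, the estimator is designed to establish the threshold. The constant $A$ is not optimized, the construction is computationally heavy, and no Monte Carlo evidence is offered. A practical version is left for future work.

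## Appendix

### A. Proof of Lemma 1

Three standard results are used.

- *McDiarmid's inequality.* A function of $m$ independent variables with differences $O(1/m)$ deviates from its mean by more than $\eta$ with probability at most $2e^{-cm\eta^2}$.
- *Bernstein's inequality.* An average of $m$ independent variables, with sizes and second moments $O(M)$, deviates from its mean by more than $\eta\le1$ with probability at most $2e^{-cm\eta^2/M}$.
- *Metric entropy* (Kolmogorov and Tikhomirov, 1959). The class $\mathcal L$ has a uniform $\eta$-net of log-cardinality $O(\eta^{-2d})$.

The logarithm of the number of triples $(\gamma,\gamma',f)$ is thus
$$O\big(\eta^4L\ln(1/\eta)+\eta^{-2d}+h\big).$$
Since $L=h\eta^{-2d-8}$, this is an arbitrarily small fraction of $\eta^3L$ when $\eta$ is small. Write $q_r(j)=e^{v(x_{jr},S_r,\theta_0)}$.

**1. A good candidate exists.** For seeds $r$, the vectors $\varphi(x_{y_rs})/q_r(y_r)$ are independent and bounded, with mean $S_s$. The error of their average has expected norm $O(m_0^{-1/2})$, which is at most $\eta$. By McDiarmid's inequality, the error is at most $2\eta$ for all $s$, except with probability $2(R+1)e^{-c\eta^6L}$.

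Round the numbers $1/q_r(y_r)$ to the grid, and round $\theta_0$ to the net. This gives a candidate $\gamma^\circ$, determined by the seeds and the true process, such that

$$q_s(j)/q_s^{\gamma^\circ}(j)=1+O(\eta)\qquad\text{for all }s\text{ and }j.\tag{12}$$

Condition on seeds for which Eq. (12) holds.

**2. The good candidate fits.** Given $\mathcal G_2$, the mean of $\hat Q$ is

$$Q(\gamma,\gamma',f)=\frac1K\sum_{j\in C}(1-\omega_j^\gamma)f(j)\,t^{\gamma'}(j),\qquad t^{\gamma'}(j)=\frac1m\sum_{r\in\mathcal G_3}\frac{q_r(j)}{q_r^{\gamma'}(j)}=O(1).$$

For $j\in C$, Eq. (12) gives $E\tilde\omega_j^{\gamma^\circ}=1+O(\eta)$, and $E(\tilde\omega_j^{\gamma^\circ})^2\lesssim1+K/m$. Truncation removes at most $(\tilde\omega_j^{\gamma^\circ})^2/M$, so $E\omega_j^{\gamma^\circ}=1+O(\eta)$. Hence $EQ(\gamma^\circ,\gamma',f)=O(\eta)$.

Changing one choice in $\mathcal G_2$ changes $Q$ by $O(1/m)$, and $m\gtrsim L$. McDiarmid's inequality and a union bound give $\max_{\gamma',f}|Q(\gamma^\circ,\gamma',f)|\lesssim\eta$, except with probability $e^{-c\eta^2L}$.

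**3. Any fitting candidate is accurate.** The summands of $\hat Q$ have size $O(M)$. Their second moments are also $O(M)$, because $K^{-1}\sum_j(\omega_j^\gamma)^2\le e^BM$. Since $m/M\gtrsim\eta L$, Bernstein's inequality and a union bound give $\max|\hat Q-Q|\le\eta$, except with probability $e^{-c\eta^3L}$.

By the definition of $\hat\gamma$, it follows that $\max_{\gamma',f}|Q(\hat\gamma,\gamma',f)|\lesssim\eta$. Take $\gamma'=\gamma^\circ$, for which $t^{\gamma'}=1+O(\eta)$. Since $K^{-1}\sum_j|1_C(j)-\omega_j|\le2e^B$, replacing $t^{\gamma^\circ}$ by one and passing from the net to $\mathcal L$ each cost $O(\eta)$. Thus $\|1_C-\omega\|_*\lesssim\eta$.

Finally, $\eta^6L\ge h/\eta^4$ and $h\ge\ln R$, so the failure probabilities sum to at most $e^{-h/\eta^2}$. ∎

### B. Proof of Lemma 2

Condition on $\mathcal G_1,\mathcal G_2,\mathcal G_3$, and suppose every $\hat S_s$ is within $\delta$ of $\mathcal S$. This always holds on $\mathcal E$. Put $\varepsilon=\eta+\|1_C-\omega\|_*$. Then $\varepsilon=O(1)$ always, $\varepsilon=O(\eta)$ on $\mathcal E$, and $\|z_s\|\lesssim\varepsilon$. For a random array $Z$, write $[\![Z]\!]=\max_s(E\|Z_s\|^4)^{1/4}$.

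**1. Taylor forms.** If a holomorphic function is bounded by one on a ball of radius $\delta$, its $l$th Taylor form at the center has multilinear norm at most $\rho^l$, where $\rho=e/\delta$. This follows from Cauchy's inequality and polarization (Mujica, 1986).

Hence $\|f_{i,l}\|\le\rho^l$. Also, $A_{r,l}(x)$ has norm and Lipschitz constant in $x$ of size $O(\rho^l)$. The form $F_l$ has at most $2^{l+a}$ terms, so for independent arrays

$$\|F_l[z^1,\dots,z^l]\|_4\le2^a(2\rho)^l\prod_k[\![z^k]\!].\tag{13}$$

**2. Each block contracts.** Suppose $z^1,\dots,z^l$ and the choices in $\mathcal B_i$ are mutually independent. The claim is that

$$[\![\Phi_{i,l}[z^1,\dots,z^l]]\!]\lesssim\varepsilon\rho^l\prod_k[\![z^k]\!].\tag{14}$$

Condition on the arrays and put $w_r=\rho^l\prod_k\|z_r^k\|$. The $r$th summand of Eq. (6) has mean

$$\frac1K\sum_j(1_C(j)-\omega_j)\,\varphi(x_{js})\,q_r(j)\,A_{r,l}(x_{jr})[z_r^1,\dots,z_r^l].$$

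Pair this mean with a unit vector. The result integrates $1_C-\omega$ against a function of $(x_{jr},x_{js})$ whose size and Lipschitz constant are $O(w_r)$. The mean therefore has norm $O(\varepsilon w_r)$.

The centered summands $\xi_r$ are independent, with $E\|\xi_r\|^2\lesssim Mw_r^2$ and $E\|\xi_r\|^4\lesssim M^3w_r^4$. Expanding the fourth power of the Hilbert norm,

$$E\Big\|\frac1b\sum_r\xi_r\Big\|^4\le\frac{\sum_rE\|\xi_r\|^4+3\big(\sum_rE\|\xi_r\|^2\big)^2}{b^4}\lesssim\Big[\frac{M^3}{b^3}+\frac{M^2}{b^2}\Big]\frac1b\sum_rw_r^4.$$

Now $M/b\lesssim h/(\eta^2L)\le\eta^2$. By independence, $Ew_r^4\le\rho^{4l}\prod_k[\![z^k]\!]^4$. Averaging over the arrays proves Eq. (14).

**3. Expansion in trees.** Call a tree *$k$-open* if every vertex numbered above $k$ is a leaf. Evaluate it as in Step 2 of Section 2.2, except that those leaves receive the true error $z$ as their value. Distinct subtrees use disjoint blocks, so Eqs. (13) and (14) bound the $L^4$ norm of the root value by $2^a(c'\varepsilon)^{|\tau|}$. There are at most $4^j$ ordered trees with $|\tau|=j$.

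On $\mathcal E$, the sum $Y_k$ of the root values of all $k$-open trees thus converges absolutely. Taylor's formula gives $Y_0=F(S)$. By Eq. (4), for real or complex $\theta$,

$$\sum_{l\ge0}E_\theta\,\Phi_{k,l}[z,\dots,z]=z.\tag{15}$$

Trees with $|\tau|<k$ contribute equally to $Y_{k-1}$ and $Y_k$. In any other $(k-1)$-open tree, vertex $k$ is a leaf. Attaching $l\ge0$ leaves to it produces every $k$-open tree with $|\tau|\ge k$ exactly once.

The root value is linear in the value of vertex $k$, and otherwise depends only on the blocks $\mathcal B_1,\dots,\mathcal B_{k-1}$. Eq. (15) therefore gives $E_\theta Y_k=E_\theta Y_{k-1}$, and so $E_\theta Y_\ell=F(S)$.

The difference $Y_\ell-T_\theta F$ contains only trees with $|\tau|>\ell$. On $\mathcal E$, it follows that

$$\|Y_\ell-T_\theta F\|_4\le2^a\sum_{j>\ell}(c'\eta)^j\le2^ae^{-\ell}.\tag{16}$$

Similarly, $T_\theta F$ and $F(S)=Y_0$ each differ from $F(\hat S)$ only by trees with $|\tau|\ge1$. Hence $\|T_\theta F-F(S)\|_4\lesssim2^a\eta$ on $\mathcal E$.

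**4. Removing the conditioning.** Outside $\mathcal E$, the conditional $L^4$ norm of $T_\theta F-F(S)$ is at most $2^a(c')^\ell$, including when $T_\theta F$ is set to zero. By Lemma 1, this event contributes at most
$$2^a(c')^\ell e^{-h/(4\eta^2)}\le2^ae^{-\ell}$$
to the unconditional norm. Since $e^{-\ell}\le\eta$, the first claim follows.

If $|\theta-\theta_0|\le1/R$, every history satisfies $|P_\theta|\lesssim P_{\theta_0}$. Combining $E_\theta Y_\ell=F(S)$ on $\mathcal E$ with Eq. (16) and the last bound gives the second claim. ∎

### C. Proof of Lemma 3

Condition on $x$, $C$ and $y_{R+1}$. By (A1), the distribution of the history given $(x,C)$ is unchanged. All the bounds below are uniform in these variables.

Suppose a random function is holomorphic within distance $t\le\delta$ of $\Theta$ and has $L^4$ norm at most $\epsilon$ at each point. Cover $\Theta$ by $O(t^{-p})$ small polydiscs, and apply Cauchy's formula and Minkowski's inequality on each. The supremum over $\Theta$ of the function and its first two derivatives then has $L^4$ norm $O(\epsilon t^{-p-2})$.

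Applied to $T_\theta g-g$ with $t=\delta$, this observation and Lemma 2 give the bound $O(\eta)$. If $K\ge\ln N$, the bias at $\theta^*$ is $O(e^{-\ell})=O(1/N)$. Since $Eg(\theta^*)=0$, this case is complete.

Now let $K<\ln N$, so that $\ell\ge(K+\ln R)/\eta$. Take $\theta$ within $1/R$ of $\Theta$. Suppose $T_\theta$ in Eq. (7) were replaced by its target. The choice probabilities would then cancel, and the $E_\theta$-mean would be
$$\sum_{\emptyset\ne J\subseteq C}H^\flat(J)=H(C).$$

We have $|H^\flat(J)|\le2^{|J|}\|H\|_\infty$, and $T_\theta$ uses no choices from $\mathcal G_0$. Apply Lemma 2 given $\mathcal G_0$, with each factor bounded by $e^B$, and use $\sum_a(4e^BK)^a/a!\le e^{c'K}$. This gives

$$\|U_\theta H\|_4\le e^{c'K}\|H\|_\infty,\qquad\|\Lambda_\theta H-H\|_\infty\le e^{c'K-\ell}\|H\|_\infty\le\tfrac12\|H\|_\infty.$$

Thus $\Lambda_\theta^{-1}$ exists, is holomorphic in $\theta$, and has norm at most 2. By construction, Eq. (8) has conditional mean exactly $g(\theta^*)$ at $\theta^*$.

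By Lemma 2, $\|\mathrm{bias}_\theta\|_\infty\lesssim e^{-\ell}$. The correction in Eq. (8) therefore has $L^4$ norm $O(e^{c'K-\ell})$, which is $O(e^{-\ell/2})$. The covering argument with $t=1/R$ bounds its supremum, together with two derivatives, by $O(R^{p+2}e^{-\ell/2})=O(\eta)$. ∎

### D. Models Satisfying (A2)

Take $\mathbb H$ to be a Sobolev space on $\mathbb R^d$ of order above $d/2+1$, and let $\varphi(x)$ represent evaluation at $x$. Then $\varphi$ is bounded and Lipschitz. For smooth $f$, cut off outside a neighborhood of $\mathcal X$, the sum $K^{-1}\sum_{j\in C}f(x_j)$ is the bounded linear functional $\langle f,S\rangle$.

Let $\mathcal S$ consist of the integrals $\int\varphi\,d\mu$ over nonnegative measures on $\mathcal X$ whose mass lies in a fixed compact interval of positive numbers. This set is compact and convex. With $V(x)=\beta'x$, the function $e^v$ is as follows.

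- **Nested and Cross-Nested Logit.** Let $\alpha_k\ge0$ be the allocation to nest $k$, included among the attributes, with $\sum_k\alpha_k$ bounded away from zero. Then
$$e^v=\frac{\sum_k\alpha_ke^{V/\lambda_k}W_k^{\lambda_k-1}}{\sum_kW_k^{\lambda_k}},\qquad W_k=\langle\alpha_ke^{V/\lambda_k},S\rangle.$$
The $\lambda_k$ are bounded away from zero, and $\mathcal S$ is restricted so that each $\int\alpha_k\,d\mu$ is bounded below by a positive constant. A single nest gives the Logit. The factor $1/K$ in $W_k$ cancels when the $\lambda_k$ are equal, and otherwise acts as a nest-specific constant.

- **Logit Mixture.** Here $e^v=E_\xi\big[e^{V_\xi}/\langle e^{V_\xi},S\rangle\big]$, where $V_\xi(x)=(\beta+\Gamma\xi)'x$. The vector $\xi$ has a known distribution with bounded support and is drawn afresh at each instance.

- **RRM.** Here $e^v=e^{-\mathrm{reg}(x)}/\langle e^{-\mathrm{reg}},S\rangle$. The regret $\mathrm{reg}(x)$, on the scale $1/K$, is the pairing of $S$ with the function $x'\mapsto\sum_i\ln\big(1+e^{\beta_i(x_i'-x_i)}\big)$.

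In each case the probabilities sum to one. On the real domain, $e^v$ and every denominator, base of a power and argument of a logarithm are positive and bounded away from zero. They keep a positive real part on a small complex neighborhood. This gives the holomorphic extension and the bounds required by (A2).
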